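# Semi-verified Mean Estimation without a Variance Bound: Byzantine Attackers Cost Only the Top Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

A small clean dataset makes distributed learning possible even when most workers are Byzantine. Existing dimension-free guarantees treat every direction of the gradient as if it were as noisy as the worst one. We ask what the error is for the actual covariance, and whether that covariance must be known.

Suppose that attackers outnumber honest workers $k$ to one, that each worker averages $n$ gradients, and that the master holds an average of $N_A$ clean gradients. With many workers and additive contamination, we show that for every covariance spectrum $\lambda_1\ge\lambda_2\ge\cdots$ the minimax squared error has order
$$\frac{\lambda_1+\dots+\lambda_p}{N_A},\qquad p=k\max\{1,N_A/n\}.$$
One convex program attains this bound with leading constant one and no information about the covariance. We also find the rate for every spectrum under strong contamination. Finally, one clean vector cannot adapt to both the noise level and the number of attackers, whereas two clean vectors can.

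## 1 Introduction

In distributed learning, a master aggregates gradients reported by workers, some of which may be Byzantine. When the honest fraction $\alpha$ is at most one half, the reports do not identify the true gradient, and the master needs clean data of its own. Early methods compare each report with the clean gradient (Cao and Lai 2019; Xie, Koyejo, and Gupta 2019). Their error bounds grow with the dimension $d$.

Liu et al. (2023), building on Diakonikolas et al. (2021), removed this growth. They filter the reports until at most $p$ eigenvalues of the sample covariance exceed a threshold $\lambda_c$. They then use the clean gradient in those $p$ directions and the filtered mean in the others. If the gradient covariance is at most $\sigma^2I$, the squared error under additive contamination has order $\sigma^2\alpha^{-1}(1/N_A+1/n)$.

Two issues remain. First, this bound sees only the largest eigenvalue. When the spectrum decays, it can be worse than the bound obtained by ignoring the workers. Second, $p$ and $\lambda_c$ are set from $\alpha$ and $\sigma$. Neither is usually known, and $\sigma$ changes during training.

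This paper resolves both issues. We give every worker a weight that is inversely proportional to its regularized score, and we replace the projection by a shrinkage matrix. The weights minimize a convex function. They satisfy a sharp deterministic inequality for all large groups of workers at once (Theorem 1), which bounds the error by a partial sum of eigenvalues (Theorem 2). We prove matching lower bounds for every spectrum (Theorem 3). We then show that a second clean vector is necessary and sufficient for dispensing with $\alpha$ as well (Theorems 4 and 5), and we apply the estimator to gradient descent (Theorem 6).

## 2 Preliminaries

### 2.1 Problem Statement of Semi-verified Mean Estimation

We use the formulation of Liu et al. (2023), with an arbitrary matrix in place of $\sigma^2I$. Throughout, $0<\alpha\le1/2$ and $\alpha m$ is an integer.

**Definition 1.** The vectors $X_1,\dots,X_m\in\mathbb R^d$ are i.i.d. with mean $\mu^*$ and covariance at most $V/n$. The master receives $Y_1,\dots,Y_m$, where $Y_i=X_i$ on an unknown set $H$ of size $\alpha m$. The other reports are chosen by an adversary who knows the distribution and all the $X_i$. The master also has a clean vector $X_0$, independent of all the above, with mean $\mu^*$ and covariance at most $V/N_A$. The task is to estimate $\mu^*$. The matrix $V$ is unknown.

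**Definition 2.** Under *additive contamination*, $H$ is uniformly random and independent of the samples. Under *strong contamination*, the adversary chooses $H$ after seeing $X_1,\dots,X_m$.

### 2.2 Notation

Set $\gamma=1$ under additive contamination and $\gamma=\alpha$ under strong contamination. Define
$$k=\frac{1-\alpha}{\alpha},\qquad \beta_*=\max\Big\{1,\frac{N_A}{\gamma n}\Big\},\qquad p=k\beta_*. \tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $V$. For real $t\ge0$, the Ky Fan norm is
$$\|V\|_{(t)}=\max\{\operatorname{tr}(MV):0\preceq M\preceq I,\ \operatorname{tr}M\le t\}.$$
It equals $\lambda_1+\dots+\lambda_t$ at integers $t\le d$, interpolates linearly between them, and equals $\operatorname{tr}V$ for $t\ge d$. By concavity, $\|V\|_{(at)}\le a\|V\|_{(t)}$ for $a\ge1$.

Unmarked norms are Euclidean or operator norms. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

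## 3 Semi-verified Mean Estimation by Balancing

The estimator has three ingredients.

(1) *Shrinkage.* For positive weights $\omega_1,\dots,\omega_m$, let
$$W=\sum_i\omega_i,\qquad c=\frac1W\sum_i\omega_iY_i,\qquad C=\sum_i\omega_i(Y_i-c)(Y_i-c)^T.$$
Obtain $M$ from $C$ by replacing each eigenvalue $x$ with $1-1/\max\{1,x\}$. Thus $M$ vanishes on principal components whose weighted variance is at most $1/W$. The weights are not normalized, so this threshold is determined along with them.

(2) *Scores.* Put
$$A=M(I-M),\qquad \tau_i=(Y_i-c)^TA(Y_i-c).$$
On the range of $M$ we have $I-M=C^{-1}$. Hence $\tau_i$ is the whitened score used by Liu et al., with $M$ in place of their projection.

(3) *Balancing.* We choose the weights so that
$$\omega_i\Big(\frac{\tau_i}{\beta}+\frac1W+\epsilon\Big)=\frac1h\qquad\text{for all } i. \tag{2}$$
Here $h$ is a lower bound on the number of honest workers, and $\beta$ reflects the relative precision of the clean vector. Writing $\omega_i=e^{u_i}$, these are the stationarity conditions of
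$$\Psi(u)=\frac1\beta\operatorname{tr}\phi(C)+\ln W+\epsilon W-\frac1h\sum_iu_i,$$
where $\phi(x)=\ln x+1/x-1$ for $x\ge1$ and $\phi(x)=0$ otherwise.

> **Algorithm 1: Balanced semi-verified mean estimation**
>
> **Input:** $Y_1,\dots,Y_m$ and $X_0$.
> **Parameters:** real numbers $0<h\le m/2$, $\beta\ge1$ and $0<\epsilon\le1$.
>
> 1. Minimize $\Psi$ over $\mathbb R^m$.
> 2. Compute $c$ and $M$ at the minimizer.
> 3. Return $\hat\mu=MX_0+(I-M)c$.

The number $\epsilon$ is a numerical tolerance. Our error bounds only improve as it decreases, and the running time is polynomial in $\ln(1/\epsilon)$.

## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 Upper Bound

For a probability vector $q$ on the workers, let $\mu_q$ and $\Sigma_q$ be the mean and covariance of the reports under $q$. The first result makes no assumption on the reports.

**Theorem 1.** *The function $\Psi$ is strictly convex and has a unique minimizer. At that minimizer,*
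$$0\preceq M\preceq I,\qquad\operatorname{tr}M\le\beta(m/h-1), \tag{3}$$
*and every probability vector $q$ with $\|q\|_\infty\le1/h$ satisfies*
$$\|(I-M)(\mu_q-c)\|^2\le h\|q\|_\infty\Big(\frac{\operatorname{tr}(A\Sigma_q)}{\beta}+\epsilon\Big). \tag{4}$$

Inequality (4) is sharp. Equality holds when the reports are the vertices of $\{-1,1\}^d$, $h=m/2$, $\beta=1$, and $q$ is uniform on a facet.

The variance of $\hat\mu$ involves $M^2$, and by (4) its squared bias involves $M-M^2$. These add up to $M$, whose trace is controlled by (3). This is why only the top eigenvalues appear in the next theorem.

**Theorem 2.** *Run Algorithm 1 with $\beta=\beta_*$.*

*(a) Under additive contamination, with $h=\alpha m-\lceil\sqrt{\alpha m}\rceil$,*
$$\mathbb E\|\hat\mu-\mu^*\|^2\le\frac{\|V\|_{(p)}}{N_A}+\epsilon+o(1)\qquad(m\to\infty). \tag{5}$$
*For fixed $V,\alpha,n,N_A$, the remainder is uniform over distributions and attacks.*

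*(b) Under either model, with $h=\alpha m/2$ and any $m$,*
$$\mathbb E\|\hat\mu-\mu^*\|^2\lesssim\mathcal R(V):=\frac{\|V\|_{(p)}}{N_A}+\frac1{\gamma n}\Big(\lambda_1+\frac{\operatorname{tr}V}{\alpha^2m}\Big)+\epsilon. \tag{6}$$

For $V=\sigma^2I$, part (b) recovers both upper bounds of Liu et al. without knowledge of $\sigma$. It also removes their factor $\ln^2m$ under strong contamination.

For decaying spectra the gain is polynomial. Take $\lambda_j=\sigma^2j^{-a}$ with fixed $0<a<1$, and suppose that $N_A\ge n$ and $d\ge p$. The main term of (5) then has order
$$\sigma^2(\alpha n)^{a-1}N_A^{-a}.$$
This improves the earlier bound $\sigma^2/(\alpha n)$ by a factor of order $p^a$. It improves the bound for the clean vector alone by a factor of order $(d/p)^{1-a}$.

### 4.2 Minimax Lower Bound

Fix a spectrum $\lambda$. Let $R_A(\lambda)$ and $R_S(\lambda)$ be the minimax mean squared errors under additive and strong contamination. The supremum ranges over all instances of Definition 1 in which $V$ has spectrum $\lambda$.

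**Theorem 3.** *For all $\lambda,d,m,n,N_A$, with $p$ given by (1) for the respective model,*
$$R_A(\lambda)\ge\frac1{64}\frac{\|V\|_{(p)}}{N_A},\qquad R_S(\lambda)\ge\frac1{136}\min\Big\{\frac{\operatorname{tr}V}{N_A},\ \frac{\|V\|_{(p)}}{N_A}+\frac{\lambda_1}{\alpha n}\Big\}.$$
*The first bound holds even if $V$ is known.*

The estimator $X_0$ has error at most $\operatorname{tr}V/N_A$. Together with Theorem 2, this shows that both lower bounds are tight up to universal constants once $m$ is large.

The two models differ in the value of knowing $V$. Under additive contamination, this knowledge does not change the rate. Under strong contamination, it removes the term $\lambda_1/(\alpha n)$. Indeed, one can use $X_0$ on the top $\lceil p\rceil$ eigenvectors and apply (6) on their complement, where all eigenvalues are at most $\|V\|_{(p)}/p$.

### 4.3 Unknown Number of Attackers

Algorithm 1 still uses $\alpha$. With one clean vector and unknown noise, this cannot be avoided: an estimator that tolerates a small honest fraction pays for it even when nobody attacks.

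**Theorem 4.** *Let $n=N_A$ and $2\le J\le d$, and let $2J$ divide $m$. Suppose that an estimator $\hat\mu(Y,X_0)$ satisfies $\mathbb E\|\hat\mu-\mu^*\|\le K\sqrt{\lambda_1}$ on all additive instances with $\alpha=1/(2J)$, for some finite $K$ not depending on the instance. Then for every $\sigma>0$ there is an instance with $V=\sigma^2I$ and no altered report on which*
$$\|\hat\mu-\mu^*\|^2=(J-1)\sigma^2/n$$
*with probability at least $1-e^{-m/(8J)}$.*

On that instance, Algorithm 1 with $\alpha=1/2$ has squared error at most $\sigma^2/n+\epsilon+o(1)$. The loss can therefore be a factor $d-1$.

Splitting the clean dataset removes the obstruction. Suppose that the master has $s\in\{2,3\}$ independent clean vectors $Z_1,\dots,Z_s$, each with mean $\mu^*$ and covariance at most $sV/N_A$.

> **Algorithm 2: Estimation without tuning**
>
> 1. Let $j_{\max}=\max\{1,\lceil\log_2d\rceil\}$. For $1\le j<j_{\max}$, compute $(c_j,M_j)$ as in Algorithm 1, with $h=m/2^j$ and $\beta=1$.
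> 2. Let $E_j$ be the span, over all $i\le j$, of $c_i$ and the eigenvectors of $M_i$ with eigenvalue above $1/2$. Set $E_j=\mathbb R^d$ for $j\ge j_{\max}$. Let $\Pi_j$ be the orthogonal projection onto $E_j$.
> 3. Return $\tilde\mu=\Pi_{\hat\jmath}Z_1$, where $\hat\jmath\le j_{\max}$ minimizes
> $$\|(I-\Pi_j)Z_1\|^2+16\sum_{l=2}^s\|\Pi_j(Z_1-Z_l)\|^2.$$

This algorithm does not use $\alpha$, $V$, $n$, $N_A$ or the contamination model.

**Theorem 5.** *Let $\mathcal B=\min\{\mathcal R(V),\operatorname{tr}V/N_A\}$. Under either model,*
$$\mathbb E\|\tilde\mu-\mu^*\|\lesssim\sqrt{\mathcal B}\quad\text{if } s=2,\qquad \mathbb E\|\tilde\mu-\mu^*\|^2\lesssim\mathcal B\quad\text{if } s=3.$$
*Under additive contamination, the same bounds hold with $\mathcal B=\|V\|_{(p)}/N_A+\epsilon+o(1)$ as $m\to\infty$.*

**Remark.** Theorem 3, like the lower bound of Liu et al., concerns a master that holds one clean vector constrained only by its first two moments. Theorem 5 reaches that benchmark without tuning. We do not claim that it is optimal among estimators that inspect all the individual clean samples.

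## 5 Application in Distributed Learning under Byzantine Attack

Let $F(w)=\mathbb E_z f(w,z)$ be $L$-smooth and $\nu$-strongly convex on $\mathbb R^d$, with minimum value $F^*$. Assume that $\nabla f(w,z)$ has mean $\nabla F(w)$ and finite covariance $V(w)$. The master updates $w_{t+1}=w_t-g_t/L$, where $g_t$ is the output of Algorithm 2 with $s=3$.

The attacked set may change between iterations. Unlike Liu et al., we assume that every machine draws fresh samples at each iteration. This keeps the clean vectors independent of the reports, given the past.

**Theorem 6.** *There is a universal constant $C_0$ such that, if*
$$C_0\,\mathcal R(V(w))\le\Delta^2+\tfrac12\|\nabla F(w)\|^2\qquad\text{for all } w,$$
*then*
$$\mathbb EF(w_T)-F^*\le\Big(1-\frac{\nu}{2L}\Big)^T\big(F(w_0)-F^*\big)+\frac{\Delta^2}{\nu}.$$

The variance may be unbounded over the parameter space, and the aggregator does not need to know $\Delta$. As the noise decreases along the trajectory, the error bound of the aggregator decreases with it.

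## 6 Conclusion

We have determined the minimax rate of semi-verified mean estimation with many workers, for every covariance spectrum and under both contamination models. The upper bounds come from a convex program that needs no variance bound. A second clean vector removes the need to know the number of attackers. We have not determined the smallest number of workers at which these rates are reached, and we have not evaluated the method numerically.

## References

- Akyol, E.; Viswanatha, K.; and Rose, K. 2012. On conditions for linearity of optimal estimation. *IEEE Trans. Inf. Theory*.
- Barthe, F. 1998. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*
- Cao, X.; and Lai, L. 2019. Distributed gradient descent algorithm robust to an arbitrary number of Byzantine attackers. *IEEE Trans. Signal Process.*
- Charikar, M.; Steinhardt, J.; and Valiant, G. 2017. Learning from untrusted data. *STOC*.
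- Cherapanamjeri, Y.; Mohanty, S.; and Yau, M. 2020. List decodable mean estimation in nearly linear time. *FOCS*.
- Depersin, J.; and Lecué, G. 2022. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*
- Diakonikolas, I.; Kane, D.; Kongsgaard, D.; Li, J.; and Tian, K. 2021. List-decodable mean estimation in nearly-PCA time. *NeurIPS*.
- Diakonikolas, I.; Kane, D.; Lee, J.; and Pittas, T. 2023. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769.
- Diakonikolas, I.; Kane, D.; and Pensia, A. 2020. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*.
- Diakonikolas, I.; Kane, D.; and Stewart, A. 2018. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*.
- Efron, B.; and Morris, C. 1972. Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika*.
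- Forster, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*
- Hardt, M.; and Moitra, A. 2013. Algorithms and hardness for robust subspace recovery. *COLT*.
- Kaas, R.; and Buhrman, J. 1980. Mean, median and mode in binomial distributions. *Statist. Neerlandica*.
- Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.
- Liu, W.; Huang, T.; Zhang, P.; Ke, Z.; Min, M.; and Zhao, P. 2023. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.
- Mallows, C. 1973. Some comments on $C_p$. *Technometrics*.
- Tyler, D. 1987. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*
- Xie, C.; Koyejo, S.; and Gupta, I. 2019. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. *ICML*.

## Appendix

### A.1 Related Work

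**Mean estimation with a corrupted majority.** Charikar, Steinhardt, and Valiant (2017) introduced semi-verified learning and related it to list decoding. For covariance at most $\sigma^2I$, the optimal squared error of a short list has order $\sigma^2/\alpha$ (Diakonikolas, Kane, and Stewart 2018). Cherapanamjeri, Mohanty, and Yau (2020) and Diakonikolas et al. (2021) attain it efficiently. The latter paper introduced the whitened scores that we modify. Diakonikolas et al. (2023) handle unknown $\sigma$ by trying candidate scales. These last three works use Ky Fan norms inside their algorithms, but their guarantees are stated in terms of the largest inlier eigenvalue.

**Reweighting and shrinkage.** Equation (2) resembles the equations for Tyler's (1987) scatter estimator and for radial isotropic position (Barthe 1998; Forster 2002). Hardt and Moitra (2013) connect the latter to subspace recovery with outliers. We borrow from this literature the use of the Cauchy–Binet formula to prove convexity in logarithmic weights. The matrix $M$ is a positive-part shrinkage rule in the style of Efron and Morris (1972). The criterion in Algorithm 2 follows Mallows (1973), with a penalty computed from replicates.

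### A.2 Comparison with List-decodable Mean Estimation

Take $\beta=1$ and $h=\alpha m$, and write $\bar Y_i=c+M(Y_i-c)$. For any set $G$ of at least $\alpha m$ reports, with mean $\mu_G$ and covariance $\Sigma_G$, Theorem 1 gives
$$\frac1{|G|}\sum_{i\in G}\|\bar Y_i-\mu_G\|^2=\operatorname{tr}(M^2\Sigma_G)+\|(I-M)(\mu_G-c)\|^2\le\|\Sigma_G\|_{(k)}+\epsilon.$$
Thus one affine map reduces the spread of every large group from its full trace to at most the sum of its top $k$ eigenvalues.

Now sample $\lceil2\alpha^{-1}\ln(1/\delta)\rceil$ of the $\bar Y_i$ at random. By Markov's inequality, with probability at least $1-\delta$, one of them is within squared distance $2(\|\Sigma_G\|_{(k)}+\epsilon)$ of $\mu_G$. Since $\|\Sigma_G\|_{(k)}\le k\|\Sigma_G\|$, this refines the known list-decoding error bound.

### A.3 Proof of Theorem 1

**Convexity.** The rank $r$ of $C$ is the dimension of the affine hull of the reports, so it does not depend on $u$. Let $x_1\ge\dots\ge x_r>0$ be the nonzero eigenvalues of $C$. For $0\le j\le r$, the Schur complement formula gives
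$$Wx_1\cdots x_j=\max_{U^TU=I_j}W\det(U^TCU)=\max_{U^TU=I_j}\det\sum_i\omega_i\binom{1}{U^TY_i}\binom{1}{U^TY_i}^{T}.$$
By Cauchy–Binet, each determinant on the right is a polynomial in $\omega$ with nonnegative coefficients. Hence $\ln(Wx_1\cdots x_j)$ is convex in $u$.

The function $\psi(t)=\phi(e^t)$ is convex, with derivative $(1-e^{-t})_+\in[0,1)$. Let $\psi^*$ be its conjugate. Then $\psi(\ln x_j)\ge a_j\ln x_j-\psi^*(a_j)$, with equality at $a_j=\psi'(\ln x_j)$. These optimal $a_j$ are nonincreasing in $j$. Summation by parts therefore gives
$$\operatorname{tr}\phi(C)+\ln W=\max_{1=a_0\ge a_1\ge\dots\ge a_{r+1}=0}\Big\{\sum_{j=0}^r(a_j-a_{j+1})\ln(Wx_1\cdots x_j)-\sum_{j=1}^r\psi^*(a_j)\Big\}.$$
This is a maximum of convex functions. Since $\beta\ge1$, $\ln W$ is convex, and $\epsilon W$ is strictly convex, $\Psi$ is strictly convex.

**Existence.** Let $\bar u=\max_iu_i$. Since $\phi\ge0$,
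$$\Psi(u)\ge\epsilon e^{\bar u}-(m/h-1)\bar u+\frac1h\sum_i(\bar u-u_i). \tag{7}$$
The right side tends to infinity with $\|u\|$, so a minimizer exists.

**Proof of (3).** Because $\sum_i\omega_i(Y_i-c)=0$, we have $\partial C/\partial\omega_i=(Y_i-c)(Y_i-c)^T$. The function $\phi$ is continuously differentiable and $\phi'(C)=A$. Thus $\nabla\Psi=0$ is exactly (2).

Moreover, $\sum_i\omega_i\tau_i=\operatorname{tr}(AC)=\operatorname{tr}M$. Summing (2) over $i$ yields $\operatorname{tr}M/\beta+1+\epsilon W=m/h$, which proves (3).

**Proof of (4).** Put $B=I-M$ and $\delta=\mu_q-c$. Define
$$g_i=\frac1W+\delta^TB(Y_i-c),\qquad \bar g=\sum_iq_ig_i=\frac1W+\delta^TB\delta>0.$$
Checking each eigenvalue of $C$ shows that $BCB\preceq B$. Therefore
$$\sum_i\omega_ig_i^2=\frac1W+\delta^TBCB\delta\le\bar g.$$
Cauchy–Schwarz now gives $\bar g^2\le\bar g\sum_iq_i^2/\omega_i$. Substituting (2),
$$\frac1W+\delta^TB\delta\le\sum_i\frac{q_i^2}{\omega_i}\le h\|q\|_\infty\Big(\frac{\operatorname{tr}(A\Sigma_q)+\delta^TA\delta}{\beta}+\frac1W+\epsilon\Big).$$
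Since $h\|q\|_\infty\le1\le\beta$, it follows that
$$\delta^T(B-A)\delta\le h\|q\|_\infty\big(\operatorname{tr}(A\Sigma_q)/\beta+\epsilon\big).$$
Finally, $B-A=B^2$. ∎

**Computation.** The proof of (4) uses only the inequality "$\ge$" in (2), and the proof of (3) uses only "$\le$". Suppose that we run the program with $h'=(1-\eta)h$ and stop when $\|\nabla\Psi\|_\infty\le\eta/h'$. Then (4) holds as stated, and $m/h$ in (3) is multiplied by $(1+\eta)/(1-\eta)$.

Let $R=2+\max_i\|Y_i\|$. We have $\Psi(0)\le d\ln(mR^2)+\ln m+m$. By (7), the set $\{\Psi\le\Psi(0)\}$ lies in a cube whose side is polynomial in $m,d,m/h$ and $\ln(R/\epsilon)$. Since $\phi'$ is 1-Lipschitz, the map $C\mapsto\phi'(C)$ is 1-Lipschitz in Frobenius norm. The logarithm of the Lipschitz constant of $\nabla\Psi$ near this cube is therefore polynomial as well.

Hence an exponentially small objective gap implies the stopping condition. The ellipsoid method reaches such a gap with a number of evaluations of $\Psi$ and $\nabla\Psi$ that is polynomial in the above quantities and $\ln(1/\eta)$.

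### A.4 Proof of Theorem 2

Write $\xi_i=X_i-\mu^*$. For $q$ supported on $H$, let $S_q=\sum_iq_i\xi_i\xi_i^T$. Then $\Sigma_q\preceq S_q$ and $\|\mu_q-\mu^*\|^2\le\|S_q\|$. The next two lemmas provide suitable weights $q$, which are used only in the analysis.

**Lemma 1.** *Under additive contamination, let $N=\alpha m$, $\ell=\lceil\sqrt N\rceil$ and $h=N-\ell>0$. There are a probability vector $q$ on $H$ with $\|q\|_\infty=1/h$ and a random $\zeta\ge0$ such that $S_q\preceq V/n+\zeta I$. Both $\mathbb E\zeta$ and $\mathbb E\|\mu_q-\mu^*\|^2$ tend to zero as $m\to\infty$, uniformly over distributions with the given $V$.*

*Proof.* Order the honest $\xi_i$ by length, breaking ties with independent uniform labels. Let $q$ be uniform on the first $h$. Condition on the $(h+1)$-st vector and its label. Let $R$ be its length, and let $U$ be the probability that a fresh draw precedes it.

The variable $U$ has law $\mathrm{Beta}(h+1,\ell)$, so $\mathbb E[1/U]=N/h$. Since $\ell$ vectors have length at least $R$, we also have $\mathbb ER^2\le N\operatorname{tr}V/(n\ell)$.

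The retained vectors, in random order, are conditionally i.i.d. from the law of $\xi$ given an event of probability $U$. This law has second-moment matrix $S\preceq V/(nU)$. By Cauchy–Schwarz against the centered indicator of the event, its mean has squared norm at most $(1/U-1)\lambda_1/n$. Consequently,
$$\mathbb E\|\mu_q-\mu^*\|^2\le\frac{\ell\lambda_1}{hn}+\frac{N\operatorname{tr}V}{h^2n},$$
$$\mathbb E\|S_q-S\|_F\le\mathbb E\sqrt{\frac{R^2\operatorname{tr}V}{nUh}}\le\frac{N\operatorname{tr}V}{nh\sqrt\ell}.$$
Take $\zeta=(1/U-1)\lambda_1/n+\|S_q-S\|_F$. ∎

The next lemma is a variant of Proposition 1.1 of Charikar, Steinhardt, and Valiant (2017). Its duality and Gaussian rounding steps follow Depersin and Lecué (2022) and Diakonikolas, Kane, and Pensia (2020).

**Lemma 2.** *Let $\kappa=\operatorname{tr}V/(\alpha m)$. Under either model, there is a probability vector $q$ on $H$ with $\|q\|_\infty\le2/(\alpha m)$ and $S_q\preceq\Lambda(V+\kappa I)/n$, where $\mathbb E\Lambda\lesssim1/\gamma$.*

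*Proof.* Assume $V\ne0$, and put $x_i=\sqrt n(V+\kappa I)^{-1/2}\xi_i$. Let $i$ range over $H$ in the additive model and over all workers in the strong model. This gives $N=\alpha m/\gamma$ i.i.d. vectors with $\mathbb Ex_ix_i^T\preceq I$ and $\mathbb E\|x_i\|^2\le\gamma N=|H|$.

Let $\Lambda=\min_q\|\sum_iq_ix_ix_i^T\|$ over the admissible $q$, and set
$$D=\sup_{\|v\|\le1}\frac1{|H|}\sum_{i\in H}|\langle v,x_i\rangle|.$$
By the minimax theorem, $\Lambda=\max_G\min_q\sum_iq_ix_i^TGx_i$ over $G\succeq0$ with $\operatorname{tr}G=1$. For $g\sim\mathcal N(0,G)$, we have $\sqrt{x_i^TGx_i}=\sqrt{\pi/2}\,\mathbb E_g|\langle g,x_i\rangle|$. The average of these numbers over $H$ is at most $\sqrt{\pi/2}\,D$. So at least half of $H$ has $x_i^TGx_i\le2\pi D^2$, and hence $\Lambda\le2\pi D^2$.

Let $t=\gamma^{-1/2}$ and $\chi(z)=(|z|-t)_+\le z^2/(4t)$. Then
$$D\le t+\frac1{4t\gamma}+\frac1{\gamma N}\sup_{\|v\|\le1}\Big|\sum_{i=1}^N\big(\chi(\langle v,x_i\rangle)-\mathbb E\chi(\langle v,x_i\rangle)\big)\Big|.$$
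For any 1-Lipschitz $\chi$ with $\chi(0)=0$, symmetrization and contraction bound the $L^2$ norm of this supremum by $4(N\mathbb E\|x_i\|^2)^{1/2}$ (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). Thus $(\mathbb ED^2)^{1/2}\le6/\sqrt\gamma$. ∎

We now prove the theorem. Since $X_0$ is independent of $(c,M)$,
$$\mathbb E\|\hat\mu-\mu^*\|^2\le\mathbb E\Big[\frac{\operatorname{tr}(M^2V)}{N_A}+\|(I-M)(\mu^*-c)\|^2\Big].$$
For any data-dependent $q$ on $H$ with $\|q\|_\infty\le1/h$, Minkowski's inequality and (4) give
$$\big(\mathbb E\|\hat\mu-\mu^*\|^2\big)^{1/2}\le\Big(\mathbb E\Big[\frac{\operatorname{tr}(M^2V)}{N_A}+\frac{\operatorname{tr}(AS_q)}{\beta_*}\Big]+\epsilon\Big)^{1/2}+\big(\mathbb E\|\mu_q-\mu^*\|^2\big)^{1/2}. \tag{8}$$

**Proof of (a).** Take $q$ from Lemma 1. Since $\beta_*n\ge N_A$ and $M^2+A=M$, the square bracket in (8) is at most
$$\frac{\operatorname{tr}(MV)}{N_A}+\frac{\zeta\operatorname{tr}M}{\beta_*}.$$
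By (3), $\operatorname{tr}M\le\beta_*(m/h-1)$, and this bound tends to $p$. This proves (5).

**Proof of (b).** Take $q$ from Lemma 2. Now $A\preceq M$ and $\operatorname{tr}M\le2\beta_*/\alpha\le4p$. Hence
$$\operatorname{tr}(M^2V)\le4\|V\|_{(p)},\qquad \|\mu_q-\mu^*\|^2\le\frac\Lambda n(\lambda_1+\kappa),$$
$$\frac{\operatorname{tr}(AS_q)}{\beta_*}\le\frac\Lambda n\Big(\frac{4\|V\|_{(p)}}{\beta_*}+\frac{2\kappa}\alpha\Big).$$
Substitute these into (8), and use $\mathbb E\Lambda\lesssim1/\gamma$ and $\beta_*\gamma n\ge N_A$. ∎

### A.5 Proof of Theorem 3

We draw the noise of the clean vector from the prior itself. That this makes the posterior mean linear is a classical observation; see Akyol, Viswanatha, and Rose (2012).

**Lemma 3.** *Let $\theta$ be a random index with finite range. Each value specifies a mean $\mu_\theta$, a matrix $V_\theta$, and a law $\mathbb P_\theta$ of the reports that an adversary can produce. Let $\Gamma=\operatorname{Cov}(\mu_\theta)$. Suppose that $\Gamma\preceq V_\theta/N_A$ and $\int\min\{d\mathbb P_\theta,d\mathbb P_{\theta'}\}\ge\rho$ for all $\theta,\theta'$. Then the minimax risk is at least $\rho\operatorname{tr}\Gamma/2$.*

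*Proof.* Let $\theta'$ be an independent copy of $\theta$, and set $X_0=\mu_\theta+\mu_{\theta'}-\mathbb E\mu_\theta$. Given $\theta$, this vector has mean $\mu_\theta$ and covariance $\Gamma$, so it is admissible. It is symmetric in $(\theta,\theta')$. The average risk therefore equals
$$\frac12\mathbb E\Big[\int\|\hat\mu-\mu_\theta\|^2d\mathbb P_\theta+\int\|\hat\mu-\mu_{\theta'}\|^2d\mathbb P_{\theta'}\Big].$$
This is at least $\frac\rho4\mathbb E\|\mu_\theta-\mu_{\theta'}\|^2=\frac\rho2\operatorname{tr}\Gamma$. ∎

We also use the fact that $\Pr(\mathrm{Bin}(m,\alpha)\ge\alpha m)\ge1/2$ when $\alpha m$ is an integer (Kaas and Buhrman 1980).

**Additive contamination.** Take $V=\operatorname{diag}(\lambda)\ne0$ and $J=\min\{\operatorname{rank}V,\lfloor p\rfloor\}\ge1$. Let $\theta$ be uniform on $\{0,\dots,J\}$, with
$$\mu_0=0,\qquad\mu_j=r_je_j,\qquad r_j^2=J\lambda_j/N_A.$$
Then $\Gamma\preceq\mathbb E\mu_\theta\mu_\theta^T\preceq V/N_A$, and
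$$\operatorname{tr}\Gamma=\frac{J^2}{(J+1)^2}\frac{\|V\|_{(J)}}{N_A}\ge\frac{\|V\|_{(p)}}{8N_A}.$$
It remains to obtain $\rho\ge1/4$.

If $N_A\le n$, then $J+1\le1/\alpha$. Let the honest workers report $\mu_\theta$ exactly. The adversary adds $\alpha m$ copies of every other $\mu_j$ and pads with zeros, in random order. The law of the reports does not depend on $\theta$, so $\rho=1$.

If $N_A>n$, then $r_j^2\le k\lambda_j/n$. We use a product construction in the style of Diakonikolas, Kane, and Stewart (2018). Let $P$ have independent coordinates. For $j\le J$, coordinate $j$ equals $r_j$ with probability $\alpha$ and $-r_j/k$ otherwise. It has mean zero and variance $r_j^2/k\le\lambda_j/n$. The remaining coordinates are zero.

The honest law is $P$ for $\theta=0$ and $P(\cdot\mid x_j=r_j)$ for $\theta=j$. In each case it has mean $\mu_\theta$ and covariance at most $V/n$.

Let $G_j$ be the event that at least $\alpha m$ reports have coordinate $j$ equal to $r_j$, and let $G_0$ be the sure event. Under $P^{\otimes m}$, these events are independent and have probability at least $1/2$.

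The adversary can produce $\mathbb P_j=P^{\otimes m}(\cdot\mid G_j)$. For $j=0$, it samples its reports from $P$. For $j\ge1$, it draws a count from $\mathrm{Bin}(m,\alpha)$ conditioned to be at least $\alpha m$, and enlarges $H$ at random to a set of that size. It samples its reports from $P(\cdot\mid x_j=r_j)$ inside this set and from $P(\cdot\mid x_j\ne r_j)$ outside.

Since $\mathbb P_j\ge\mathbf 1_{G_j}P^{\otimes m}$, we obtain $\rho\ge1/4$. Lemma 3 gives the first bound.

**Strong contamination.** First use the preceding construction with $\alpha n$ in place of $n$. Make each worker *active* independently with probability $\alpha$. An active worker draws from the honest law of that construction, and an inactive one holds $\mu_\theta$. The resulting covariance is at most $V/n$.

The adversary can sample the activity labels from their conditional law given the values. With probability at least $1/2$, at least $\alpha m$ workers are active. It then keeps a random $\alpha m$ of them and performs the additive attack. Thus $\rho\ge1/8$, and
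$$R_S(\lambda)\ge\frac{\|V\|_{(p)}}{128N_A}. \tag{9}$$

For the remaining term, let $b=\sum_{j\ge2}\lambda_j$. If $b=0$, then (9) suffices. Otherwise, set $r^2=\min\{k\lambda_1/n,\ b/N_A\}$. For $j\ge2$, give each of the means $\pm re_j$ prior probability $\lambda_j/(2b)$. For these two means, let $V_\theta$ be $\operatorname{diag}(\lambda)$ with entries $1$ and $j$ exchanged. Then $\operatorname{tr}\Gamma=r^2$ and
$$\Gamma\preceq\operatorname{diag}(0,\lambda_2,\dots,\lambda_d)/N_A\preceq V_\theta/N_A.$$

Let $X_i=0$ with probability $\alpha$, and $X_i=\mu_\theta/(1-\alpha)$ otherwise. Its covariance is $\mu_\theta\mu_\theta^T/k\preceq V_\theta/n$. With probability at least $1/2$, the adversary can make every report zero. Lemma 3 gives $R_S(\lambda)\ge r^2/4$.

Finally, $p\ge1$ and $k\ge1/(2\alpha)$. The minimum in the theorem is therefore at most $\|V\|_{(p)}/N_A+2r^2\le136R_S(\lambda)$. ∎

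### A.6 Proof of Theorem 4

Suppose that a point $x$ occurs at least $m/(2J)$ times in a report sequence $y$. Consider the instance in which all clean vectors equal $x$, so that $V=0$. With positive probability, $H$ falls among the occurrences of $x$, and the adversary can then produce exactly $y$. The assumed bound forces $\hat\mu(y,x)=x$ almost surely.

Now let $X_0,\dots,X_m$ be independent and uniform on $\{re_1,\dots,re_J\}$, where $r^2=J\sigma^2/n$. Alter no report. The covariance is at most $\sigma^2I/n$.

The number of reports equal to $X_0$ has law $\mathrm{Bin}(m,1/J)$. By Chernoff's bound, it is at least $m/(2J)$ with probability at least $1-e^{-m/(8J)}$. On that event $\hat\mu=X_0$, whose squared error is $r^2(1-1/J)=(J-1)\sigma^2/n$. ∎

### A.7 Proof of Theorem 5

The selection step satisfies an oracle inequality under second moments alone, with no dependence on the number of subspaces.

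**Lemma 4.** *Let the $E_j$ be fixed nested subspaces. Let $Z_1,\dots,Z_s$ be independent, with mean $\mu^*$ and covariance at most $\Sigma$. For any $j$, put*
$$\rho_j=\|(I-\Pi_j)\mu^*\|^2+\operatorname{tr}(\Pi_j\Sigma)+\|\Sigma\|.$$
*Then Step 3 of Algorithm 2 gives $\mathbb E\|\tilde\mu-\mu^*\|\lesssim\sqrt{\rho_j}$ for $s=2$, and $\mathbb E\|\tilde\mu-\mu^*\|^2\lesssim\rho_j$ for $s=3$.*

*Proof.* Since $\mathbb E\|\Pi_jZ_1-\mu^*\|^2\le\rho_j$, it suffices to bound $(\Pi_{\hat\jmath}-\Pi_j)Z_1$.

If $\hat\jmath\le j$, comparing the criterion at the two indices gives
$$\|(\Pi_j-\Pi_{\hat\jmath})Z_1\|^2\le16\sum_{l\ge2}\|\Pi_j(Z_1-Z_l)\|^2.$$
The right side has expectation at most $64\rho_j$.

For $i>j$, write $D_i=\Pi_i-\Pi_j$. Let $\Xi=\|D_{\hat\jmath}Z_1\|$ if $\hat\jmath>j$, and let $\Xi=0$ otherwise. When $\hat\jmath>j$, the same comparison gives
$$\|D_{\hat\jmath}(Z_1-Z_l)\|\le\Xi/4\qquad(l\ge2). \tag{10}$$

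Fix $t>0$. Let $i>j$ be the first index with $\|D_iZ_1\|\ge t$, if there is one, and set $v=D_iZ_1/\|D_iZ_1\|$. This vector depends only on $Z_1$ and is orthogonal to $E_j$. Hence $\mathbb E[\langle v,Z_l\rangle^2\mid Z_1]\le\rho_j$ for $l\ge2$.

On the event $t\le\Xi<2t$, the index $i$ exists and is at most $\hat\jmath$. So $v$ lies in the range of $D_{\hat\jmath}$, and $\langle v,Z_1\rangle\ge t$. By (10), $\langle v,Z_l\rangle>t/2$ for every $l\ge2$. Conditional independence and Markov's inequality yield
$$\Pr(t\le\Xi<2t)\le(4\rho_j/t^2)^{s-1}.$$

If $\rho_j=0$, then $\Xi=0$ almost surely. Otherwise, sum over $t=2^a\sqrt{\rho_j}$ for $a=0,1,\dots$. This gives $\mathbb E\Xi\lesssim\sqrt{\rho_j}$ for $s=2$ and $\mathbb E\Xi^2\lesssim\rho_j$ for $s=3$. ∎

Apply Lemma 4 conditionally on the reports, with $\Sigma=sV/N_A$. By Jensen's inequality, it is enough to find a deterministic $j$ with $\mathbb E\rho_j\lesssim\mathcal B$. The choice $j=j_{\max}$ gives $\rho_j\lesssim\operatorname{tr}V/N_A$.

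For the other bounds, let $j$ be the least integer with $2^j\ge2\beta_*/\alpha$. Then $2^j\le8p$. By (3), $M_i$ has at most $2^{i+1}-2$ eigenvalues above $1/2$. Thus $\dim E_j\le2^{j+2}$, which also holds when $j\ge j_{\max}$. It follows that
$$\operatorname{tr}(\Pi_j\Sigma)+\|\Sigma\|\lesssim\|V\|_{(p)}/N_A.$$

If $j\ge j_{\max}$, the bias vanishes. Otherwise, take any $q$ on $H$ with $\|q\|_\infty\le2/(\alpha m)$. At level $j$ we have $h\|q\|_\infty\le1/\beta_*$. The space $E_j$ contains $c_j$ and every eigenvector of $I-M_j$ with eigenvalue below $1/2$. Hence (4) gives
$$\|(I-\Pi_j)\mu_q\|^2\le4\|(I-M_j)(\mu_q-c_j)\|^2\le\frac{4\|S_q\|_{(8p)}}{\beta_*}+4\epsilon.$$
Combining these estimates,
$$\rho_j\lesssim\frac{\|V\|_{(p)}}{N_A}+\frac{\|S_q\|_{(p)}}{\beta_*}+\|\mu_q-\mu^*\|^2+\epsilon.$$

With $q$ from Lemma 2, the expectation is at most a constant times $\mathcal R(V)$. With $q$ from Lemma 1 and large $m$, it is at most a constant times $\|V\|_{(p)}/N_A+\epsilon+o(1)$. ∎

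### A.8 Proof of Theorem 6

Let $C_0$ be the constant in Theorem 5 for $s=3$. Conditional on the past, iteration $t$ is an instance of that theorem with $\mu^*=\nabla F(w_t)$ and $V=V(w_t)$. Smoothness gives
$$F(w_{t+1})\le F(w_t)-\frac1{2L}\|\nabla F(w_t)\|^2+\frac1{2L}\|g_t-\nabla F(w_t)\|^2.$$
Take conditional expectations, apply the hypothesis, and use $\|\nabla F\|^2\ge2\nu(F-F^*)$. This yields
$$\mathbb EF(w_{t+1})-F^*\le\Big(1-\frac\nu{2L}\Big)\big(\mathbb EF(w_t)-F^*\big)+\frac{\Delta^2}{2L}.$$
Iterating this inequality proves the theorem. ∎
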